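# Sharp Approximation Rates for the Gradients of Generalized Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxima of finitely many sections of a kernel $\Phi(x,y)$ are universal approximators for generalized convex functions and, under semiconvexity, for their gradients. We determine how many sections the gradients require. For every Lipschitz kernel with equi-semiconvex sections on a convex body in $\mathbb R^d$, $n$ sections give gradient error $O(n^{-1/d})$ in $L^{2d/(d-1)}$. In general, neither the rate nor the integrability exponent can be improved. Under the same hypotheses we find the worst-case rate in every $L^p$, for all dimensions of $x$ and $y$.

For a smooth kernel on convex bodies whose mixed Hessian has constant rank $r\ge1$, the exact worst-case rate is $n^{-\min\{1/r,\,2/(kp)\}}$. Here $k=r-1$ if the slopes $\nabla_x\Phi(x,\cdot)$ lie in an $r$-dimensional affine space for all $x$ near the domain, and $k=r$ if this fails at a point of the domain. Log-sum-exp smoothing does not improve this rate at any temperature. Finally, for smooth kernels on convex bodies, gradients can be approximated locally uniformly in the interior exactly when the slopes at each $x$ are collinear.

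## 1. Introduction

This paper asks how large a generalized convex layer must be before its gradient is accurate. The layer, studied by Nehzati (2025), is

$$x\mapsto\max_{i\le n}\{\Phi(x,y^i)-t_i\},\qquad x\in X\subset\mathbb R^d,\quad y^i\in Y\subset\mathbb R^m .$$

Its outputs are generalized convex functions (GCFs) for all values of the parameters. In applications the gradient is usually the object of interest, because it determines the transport map or the allocation rule.

Nehzati proves that these layers are dense among GCFs, extends the statement to gradients when the kernel is equi-semiconvex, and lists rates in $n$ as an open direction. The proof for gradients asserts uniform convergence wherever the gradients exist. This is false already for the inner product in the plane, since finitely many affine pieces cannot follow a curved kink. Density does hold in $L^p$ for $p<\infty$. We therefore ask how strong a norm can be used, and at what cost in $n$.

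Our goal is to answer this with matching upper and lower bounds. Two errors compete. Where the target is smooth, finitely many slopes must stand in for a continuum. Where it has a kink, the layer puts the kink in a slightly wrong place. The dimensions that govern these two errors need not be equal, and the second is not determined by the rank of the kernel.

**Contributions.** All rates are worst-case over GCFs, and $X$ is a convex body.

- For Lipschitz equi-semiconvex kernels, we obtain the rate $n^{-1/d}$ in $L^{2d/(d-1)}$, with no logarithmic loss and a constant independent of $m$ (Theorem 4.1). Known estimates reach this rate for nonsmooth convex targets only up to $L^2$.
- We find the best exponent that these hypotheses allow, for every $d$, $m$ and $p$ (Theorem 4.2).
- For smooth kernels of constant rank, we find the exact rate for index and non-index kernels, with and without log-sum-exp smoothing (Theorem 4.5). The two cases cover all real-analytic kernels of constant rank.
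- Among smooth kernels, with no rank assumption, we characterize those that allow locally uniform approximation of gradients (Theorem 4.6).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 applies them to transport and screening, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

For function values the classical picture is well understood. The constructions of Dudley (1974) and Bronshtein and Ivanov (1975) approximate a Lipschitz convex function within $O(n^{-2/d})$ using $n$ affine pieces. See Balázs et al. (2015) for max-affine regression and Gaubert et al. (2011) for semiconvex targets. Combined with an interpolation inequality of the kind used by Delalande and Mérigot (2023), this gives gradient error $O(n^{-\min\{1/d,\,2/(dp)\}})$ in $L^p$. Theorem 4.1 improves that exponent for every $2<p<\infty$.

Closest to our question, Park and Kim (2026) prove the sharp $W^{1,p}$ rate $n^{-1/d}$ for max-affine approximation of $C^{1,1}$ convex functions. That regularity excludes kinks. For squared Riemannian distance, Cohen et al. (2021) prove density with almost-everywhere convergence of gradients. Micheli et al. (2026) prove an $L^2$ lower bound of order $n^{-1/d}$ for maps taking $n$ values. Our bounds in the smooth regions use the same quantization argument.

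Several tools are borrowed. We index tangent planes by Minty's (1962) parameterization, which is the functional form of the Dudley and Bronshtein–Ivanov construction. Estimating an error through the probability of missing a convex region comes from the theory of random polytopes (Bárány and Larman, 1988). Bonito et al. (2026) show that suitable point sets outperform grids for recovering the values of convex functions. Lemma A.5 adapts to constant rank the rotation argument of McCann et al. (2012), which Eckstein and Nutz (2022) use to quantize transport plans. Index structure is known to matter for the regularity of transport between unequal dimensions (Pass, 2012; Chiappori et al., 2017). We show that it also changes approximation exponents.

## 3. Background

### 3.1 Convexity

A convex body is a compact convex set with nonempty interior. For a convex function $F$ on $\mathbb R^d$ with conjugate $F^*$, the Fenchel gap is

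$$D_x(q)=F(x)+F^*(q)-q\cdot x=\sup_{x'}\{F(x)+q\cdot(x'-x)-F(x')\}.$$

It is nonnegative and convex in $q$, and it vanishes exactly on $\partial F(x)$. If $F$ is $\Lambda$-Lipschitz, it is infinite for $|q|>\Lambda$.

### 3.2 Generalized Convexity

Throughout, $X\subset\mathbb R^d$ is a convex body and $Y\subset\mathbb R^m$ is compact. A kernel is **admissible** if it is $L$-Lipschitz on $X\times Y$ and every $\Phi(\cdot,y)+\frac K2|\cdot|^2$ is convex. These are the kernel hypotheses of the gradient theorem of Nehzati (2025).

A **branch** is a function $\Phi(\cdot,y)-t$. The class $\mathcal C^Y(X)$ consists of the real-valued suprema of branches. For $S\subseteq Y$ write

$$\psi^S(x)=\sup_{y\in S}\{\Phi(x,y)-\psi(y)\}.$$

Every $f\in\mathcal C^Y(X)$ equals $\psi^Y$ for the $L$-Lipschitz function $\psi(y)=\max_x\{\Phi(x,y)-f(x)\}$.

Let $\mathcal M_n$ be the maxima of at most $n$ branches $\varphi_i$. Let $\mathcal S_n$ consist of $\mathcal M_n$ together with all smoothed layers $\tau^{-1}\log\sum_i e^{\tau\varphi_i}$ with at most $n$ branches and any $\tau>0$. With norms taken in $L^p(X)$, $1\le p\le\infty$, define

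$$E_p(n)=\sup_{f\in\mathcal C^Y(X)}\ \inf_{g\in\mathcal M_n}\|\nabla f-\nabla g\|_p .$$

Define $\widetilde E_p(n)\le E_p(n)$ in the same way using $\mathcal S_n$, so that the temperature may depend on both $f$ and $n$. All our exponents have the form

$$\alpha_p(a,b)=\min\Big\{\frac1a,\ \frac2{bp}\Big\},$$

with the convention $\alpha_p(a,0)=1/a$ for every $p\le\infty$. Constants $c,C>0$ never depend on $n$ or on the approximating layer.

## 4. Method: Counting Support Points

We begin with the upper bound. Put $p_d=2d/(d-1)$, with $p_1=\infty$.

**Theorem 4.1 (Approximation at the critical exponent).** *Let $\Phi$ be admissible, let $\psi$ be continuous, and let $f=\psi^Y$. For every $n\ge1$ there is a nonempty $S\subseteq Y$ with $|S|\le n$ such that every finite $S'$ with $S\subseteq S'\subseteq Y$ satisfies*

$$\|f-\psi^{S'}\|_\infty\le Cn^{-2/d},\qquad \|\nabla f-\nabla\psi^{S'}\|_{p_d}\le Cn^{-1/d}.$$

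*The constant depends only on $d$, $\operatorname{diam}X$, $L$ and $K$.*

*Proof.* Deferred to Appendix A.2.1.

Suppose that at some point the slope is wrong by $\lambda$ and the value by $\gamma$. Then the chosen tangent planes miss a tube of length about $\lambda$ and radius about $\sqrt\gamma$ in Minty's coordinates. Random points rarely miss a tube whose volume is much larger than $1/n$. A covering argument then adds up all scales $\lambda$ without losing a logarithm.

A low-dimensional $Y$ can reduce the error further. The next result says by exactly how much.

**Theorem 4.2 (The best rate for admissible kernels).** *Let $a=\min\{d,2m\}$, $b=\min\{d-1,2m\}$ and $1\le p\le\infty$. Every admissible kernel satisfies*

$$E_p(n)\le Cn^{-\alpha_p(a,b)}.$$

*Conversely, there are an admissible kernel on $[0,1]^d\times[0,1]^m$ and a single $f\in\mathcal C^Y(X)$ such that $\|\nabla f-\nabla g\|_p\ge cn^{-\alpha_p(a,b)}$ for all $n$ and all $g\in\mathcal M_n$.*

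*Proof.* Deferred to Appendix A.2.2.

### 4.1 Smooth Kernels

The lower bounds above use specially built kernels. We now ask for the rate of a given one. Call $\Phi$ **smooth** if $Y$ is a convex body and $\Phi$ is $C^\infty$ on a product of connected open neighborhoods of $X$ and $Y$. Smooth kernels are admissible. Define the mixed Hessian and the slope set by

$$H(x,y)=\nabla^2_{xy}\Phi(x,y)\in\mathbb R^{d\times m},\qquad \Gamma(x)=\{\nabla_x\Phi(x,y):y\in Y\}.$$

The kernel has **constant rank $r$** if $H$ has rank $r$ throughout its domain.

**Definition 4.3 (Index kernels).** A smooth kernel of constant rank $r$ is an *index kernel* if $\Gamma(x)$ lies in an $r$-dimensional affine subspace for every $x$ in a neighborhood of $X$. It is a *non-index kernel* if this fails for some $x\in X$.

Locally, an index kernel has the form $\Phi(x,y_0)+\Psi(I(x),y)$ with $I(x)\in\mathbb R^r$. Every kernel of rank $d$ is an index kernel. For real-analytic kernels the two cases are exhaustive, because the condition is the vanishing of determinants that are analytic in $x$.

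The distinction matters because it controls the number of directions in which a kink can bend.

**Proposition 4.4 (Curved kinks).** *Let $\Phi$ be smooth. Let $x_0\in\operatorname{int}X$, $y_0\in\operatorname{int}Y$ and $y_1\in Y$ satisfy*

$$\nu:=\nabla_x\Phi(x_0,y_0)-\nabla_x\Phi(x_0,y_1)\ne0 .$$

*Suppose that $H(x_0,y_0)^\top$ is injective on a $k$-dimensional subspace of $\nu^\perp$, where $k\ge1$. Then there are $f\in\mathcal C^Y(X)$, a compact $Q\subset\operatorname{int}X$ and $\eta>0$ such that, for all $n$ and all $g\in\mathcal S_n$,*

$$\big|\{x\in Q:|\nabla f-\nabla g|>\eta\}\big|\ge cn^{-2/k}.$$

*Proof.* Deferred to Appendix A.2.3.

**Theorem 4.5 (Exact rates for smooth kernels).** *Let $\Phi$ be smooth of constant rank $r\ge1$. Put $k=r-1$ for an index kernel and $k=r$ for a non-index kernel. In either case, for $1\le p\le\infty$ and all $n\ge1$,*

$$c\,n^{-\alpha_p(r,k)}\le\widetilde E_p(n)\le E_p(n)\le C\,n^{-\alpha_p(r,k)}.$$

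*Proof.* Deferred to Appendix A.2.4.

Thus the rate $n^{-1/r}$ persists up to $p=2r/(r-1)$ for index kernels, and only up to $p=2$ for non-index kernels. Taking $r=d$ shows that both exponents in the gradient bound of Theorem 4.1 are optimal. The table gives four examples.

| Kernel | $(r,k)$ | Exact exponent |
|---|---|---|
| $x\cdot y$, or any smooth kernel of rank $d$ | $(d,d-1)$ | $\min\{\frac1d,\frac2{(d-1)p}\}$ |
| $-\lvert x-y\rvert$ on disjoint convex bodies, $d\ge2$ | $(d-1,d-1)$ | $\frac1{d-1}\min\{1,\frac2p\}$ |
| $(x_1+x_2)y$, with $y\in[0,1]$ | $(1,0)$ | $1$ |
| $x_1y+x_2y^2$, with $y\in[0,1]$ | $(1,1)$ | $\min\{1,\frac2p\}$ |

We can now say when uniform approximation is possible. No rank assumption is needed.

**Theorem 4.6 (Uniform approximation of gradients).** *For a smooth kernel the following are equivalent.*

1. *For every $f\in\mathcal C^Y(X)$ and every compact $X'\subset\operatorname{int}X$, the infimum of $\|\nabla f-\nabla g\|_{L^\infty(X')}$ over $g\in\bigcup_n\mathcal M_n$ is zero.*
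2. *For every $x\in X$, the set $\Gamma(x)$ lies on a line.*

*Proof.* Deferred to Appendix A.2.5.

## 5. Applications of the Rates

### 5.1 Optimal Transport

Let $d=m\ge2$, and let $\Phi$ be smooth of constant rank $d$, with $\nabla_x\Phi(x,\cdot)$ injective on $Y$ for each $x\in X$. A GCF $f$ defines a map $T_f$ almost everywhere by $\nabla_x\Phi(x,T_f(x))=\nabla f(x)$. By duality, $T_f$ transports any absolutely continuous $\mu$ optimally onto its image, for the cost $-\Phi$.

Theorem 4.1 lets the source density be unbounded, and Proposition 4.4 shows how unbounded it can be.

**Corollary 5.1 (A threshold for source densities).** *Under these assumptions, for every $f\in\mathcal C^Y(X)$ and $n$ there is $g\in\mathcal M_n$ such that*

$$\|T_f-T_g\|_{L^2(\mu)}\le C\|\rho\|_d^{1/2}\,n^{-1/d}$$

*simultaneously for all probability measures $\mu=\rho\,dx$ with $\rho\in L^d(X)$. For each $1\le q<d$ there are $f$, a probability density $\rho\in L^q(X)$ and $\beta<1/d$ for which every $g\in\mathcal M_n$ has error at least $cn^{-\beta}$.*

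*Proof.* Deferred to Appendix A.2.6.

### 5.2 Mechanism Design

In screening, $f$ is the buyer's indirect utility and an element of $\mathcal M_n$ is a menu with $n$ entries. Consider the last two kernels in the table. Both describe a two-dimensional type buying a one-dimensional quality. In both, the gradient error is comparable to the allocation error.

With valuation $(x_1+x_2)y$, every implementable allocation can be matched within $O(1/n)$ for almost every type. With valuation $x_1y+x_2y^2$, there is an implementable allocation that every $n$-entry menu misses by a fixed amount on a set of types of measure at least $cn^{-2}$. No finite menu removes these large errors.

## 6. Conclusion

We determined the worst-case rate at which finitely convex layers approximate gradients, both over all admissible kernels and for individual smooth index and non-index kernels of constant rank. In the smooth case the rank controls the error away from kinks, the index structure controls the error at kinks, and smoothing changes neither exponent.

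These results concern the best choice of parameters and say nothing about whether training finds it. Exact rates for individual kernels of varying rank also remain open.

## References

- Balázs, G., György, A., Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- Bárány, I., Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.
- Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., Siegel, J. W. (2026). Sampling and reconstruction of convex functions. arXiv:2606.04190.
- Bronshtein, E. M., Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Chiappori, P.-A., McCann, R. J., Pass, B. (2017). Multi- to one-dimensional optimal transport. *Comm. Pure Appl. Math.* 70.
- Cohen, S., Amos, B., Lipman, Y. (2021). Riemannian convex potential maps. *ICML*.
- Delalande, A., Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172.
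- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Eckstein, S., Nutz, M. (2022). Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391.
- Gaubert, S., McEneaney, W., Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods. *IEEE CDC*.
- McCann, R. J., Pass, B., Warren, M. (2012). Rectifiability of optimal transportation plans. *Canad. J. Math.* 64.
- McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*.
- Micheli, A., Cao, Y., Monod, A., Bhatt, S. (2026). Riemannian neural optimal transport. arXiv:2602.03566.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Nehzati, M. (2025). Universal representation of generalized convex functions and their gradients. arXiv:2509.04477.
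- Park, Y., Kim, Y. (2026). Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325.
- Pass, B. (2012). Regularity of optimal transportation between spaces with different dimensions. *Math. Res. Lett.* 19.

## A. Appendix

### A.1 Useful Properties of Convex Functions

Two elementary facts are used repeatedly.

- **(Q)** Given $n$ points in $\mathbb R^j$, at least half the volume of a fixed cube lies at distance at least $cn^{-1/j}$ from all of them. This follows by comparing volumes.
- **(I)** Gradient errors are bounded by $2L$. Hence an error $O(n^{-\beta})$ in $L^{p_0}$ gives an error $O(n^{-\beta\min\{1,p_0/p\}})$ in $L^p$. The pair $(p_0,\beta)=(p_r,1/r)$ gives the exponent $\alpha_p(r,r-1)$, and the pair $(2,1/r)$ gives $\alpha_p(r,r)$.

**Lemma A.1.** *For an admissible kernel and $f,g\in\mathcal C^Y(X)$, we have $\|\nabla f-\nabla g\|_2^2\le C\|f-g\|_\infty$.*

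*Proof.* The function $u=f-g$ is a difference of two $\Lambda$-Lipschitz convex functions, with $\Lambda$ independent of $f$ and $g$. On any chord of $X$, its derivative is bounded by $2\Lambda$ and has variation at most $4\Lambda$. Integration by parts gives $\int(u')^2\le8\Lambda\|u\|_\infty$. Integrate over the chords in each coordinate direction. ∎

**Lemma A.2.** *Let $\mu$ be a finite measure on $\mathbb R$, let $a>0$ and let $p>1$. With $\sup\emptyset=0$, put*

$$M(s)=\sup\big\{\lambda>0:\ \mu([s-a\lambda^{1-p},\,s+a\lambda^{1-p}])\ge\lambda\big\}.$$

*Then $\int M^p\le2^{p+3}a\,\mu(\mathbb R)$.*

*Proof.* Assume $\mu\neq0$. For $j\ge0$ put $\lambda_j=2^{-j}\mu(\mathbb R)$, $\rho_j=a\lambda_j^{1-p}$ and

$$A_j=\{s:\mu([s-\rho_j,s+\rho_j])\ge\lambda_j\}.$$

If some $\lambda\in[\lambda_j,2\lambda_j)$ qualifies in the definition of $M(s)$, then $s\in A_j$. Hence $M^p\le\sum_j(2\lambda_j)^p\mathbf 1_{A_j}$.

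For $j=0,1,\dots$ in turn, select a maximal family of closed intervals of radius $\rho_j$, centered in $A_j$, that are disjoint from each other and from all earlier selections. Let $N_j$ be their number. Disjointness gives $\sum_jN_j\lambda_j\le\mu(\mathbb R)$.

The radii increase with $j$. By maximality, every point of $A_j$ is therefore within $2\rho_j$ of a center selected at a stage $i\le j$. Thus $|A_j|\le4\rho_j\sum_{i\le j}N_i$, and

$$\int M^p\le2^{p+2}a\sum_j\lambda_j\sum_{i\le j}N_i=2^{p+3}a\sum_iN_i\lambda_i.\qquad∎$$

**Lemma A.3.** *Let $F$ be convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and let $p>2$ and $\eta>0$. At points of differentiability define*

$$W_\eta(x)=\sup\big\{|q-\nabla F(x)|:\ D_x(q)\,|q-\nabla F(x)|^{p-2}\le\eta\big\}.$$

*Then $\int_{B(0,R)}W_\eta^p\le C(d,p,R,\Lambda)\,\eta$.*

*Proof.* Let $q$ qualify, with $\lambda=|q-\nabla F(x)|>0$. Choose a signed coordinate vector $e$ with $(q-\nabla F(x))\cdot e\ge\lambda/\sqrt d$, and put $\rho=2\sqrt d\,\eta\lambda^{1-p}$. Then

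$$\frac{F(x+\rho e)-F(x)}\rho\ \ge\ q\cdot e-\frac{D_x(q)}\rho\ \ge\ \partial_eF(x)+\frac\lambda{2\sqrt d}.$$

Let $\mu$ be $2\sqrt d$ times the second derivative of $F$ along the line $x+\mathbb Re$. Its total mass is at most $4\sqrt d\Lambda$. By the display, it gives mass at least $\lambda$ to the interval of radius $\rho$ around $x$.

Consequently $W_\eta^p\le\sum_{i=1}^dM_i^p$, where $M_i$ is the function of Lemma A.2 along lines in direction $e_i$, with $a=2\sqrt d\,\eta$. Apply that lemma and Fubini's theorem. ∎

### A.2 Proofs

#### A.2.1 Proof of Theorem 4.1

*Step 1: reduction to tangent planes.* Translate so that $0\in X\subset B(0,R)$, and put $\Lambda=L+KR$. The functions $h_y=\Phi(\cdot,y)-\psi(y)+\frac K2|\cdot|^2$ are convex and $\Lambda$-Lipschitz on $X$.

Let $\mathcal A$ be the compact family of affine functions $\ell$ such that $|\nabla\ell|\le\Lambda$ and $\max_X(\ell-h_y)=0$ for some $y\in Y$. Then $F=\max_{\ell\in\mathcal A}\ell$ is convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and it equals $f+\frac K2|\cdot|^2$ on $X$.

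The subdifferential of $F$ at any point is the convex hull of the active slopes. By Carathéodory's theorem, each supporting affine function of $F$ is a convex combination of $d+1$ members of $\mathcal A$. On $X$ it therefore lies below the maximum of $d+1$ functions $h_y$.

For $z\in\mathbb R^d$ let $q_z$ minimize $F^*(q)+\frac12|q-z|^2$. Then $q_z\in\partial F(z-q_z)$, so $\ell_z(x)=q_z\cdot x-F^*(q_z)$ supports $F$. For any $x$, the point $q_z$ also minimizes $D_x(q)+\frac12|z-x-q|^2$, since the two objectives differ by a constant. Hence

$$F(x)-\ell_z(x)=D_x(q_z)\le D_x(q)+\tfrac12|z-x-q|^2\qquad\text{for all }q.\tag{1}$$

Given a finite set $Z$, let $S$ collect the at most $(d+1)|Z|$ points $y$ associated with the planes $\ell_z$, $z\in Z$. Put

$$\gamma(x)=\min_{z\in Z}\{F(x)-\ell_z(x)\},\qquad G=\max_{y\in S'}h_y .$$

Then $0\le F-G\le\gamma$ on $X$, and $\nabla F-\nabla G=\nabla f-\nabla\psi^{S'}$.

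At an interior point where $G$ is differentiable, its tangent plane is tangent to an active $h_y$. That plane belongs to $\mathcal A$, so it lies below $F$ on all of $\mathbb R^d$. Therefore

$$D_x(\nabla G(x))\le\gamma(x).\tag{2}$$

*Step 2: a deterministic net.* Let $N\ge1$ be an integer, $\delta=N^{-1/d}$ and $B=B(0,R+\Lambda+1)$. Include in $Z$ a $\delta$-net of $B$ with at most $CN$ points. Taking $q\in\partial F(x)$ in (1) gives $\gamma\le\delta^2/2\le1$ on $X$. This is the bound on values.

If $d=1$, the net also controls the gradient. Suppose that $q=G'(x)$ satisfies $|q-F'(x)|>4\delta$. The segment from $x+F'(x)$ to $x+\frac12(F'(x)+q)$ then contains a net point. By (1), (2) and convexity of $D_x$, we get $\gamma(x)\le\gamma(x)/2$. So $\gamma(x)=0$, and (2) gives $q=F'(x)$, a contradiction.

*Step 3: random points.* Let $d\ge2$ and $p=p_d$, so that $p-2=2/(d-1)=p/d$. Add $N$ independent uniform points of $B$ to $Z$. Fix $x\in X$ where $F$ is differentiable, and set

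$$\omega(t)=\max\{|q-\nabla F(x)|:D_x(q)\le t\},\qquad V(t)=\omega(t)\,t^{(d-1)/2}.$$

The function $\omega$ is bounded and nondecreasing. Convexity of $D_x$ gives $\omega(\theta t)\ge\theta\omega(t)$ for $0\le\theta\le1$. Hence $V$ is continuous and nondecreasing, with $V(0)=0$. We claim that

$$\mathbb P\{V(\gamma(x))>v\}\le e^{-cNv}\qquad(v>0).\tag{3}$$

If $V(1)\le v$, the probability is zero. Otherwise choose $t\in(0,1)$ with $V(t)=v$, and choose $q$ attaining $\omega(t)$. On the segment from $\nabla F(x)$ to $\frac12(\nabla F(x)+q)$ we have $D_x\le t/2$.

Translate this segment by $x$ and take its $\sqrt t$-neighborhood. The resulting tube lies in $B$ and has volume at least $c\,\omega(t)t^{(d-1)/2}=cv$. If the tube contains a point of $Z$, then (1) gives $\gamma(x)\le t$, and so $V(\gamma(x))\le v$. This proves (3).

*Step 4: integration.* Let $J(x)$ be the least positive integer $j$ with $V(\gamma(x))\le j/N$, and put $\eta_j=(j/N)^{2/(d-1)}$. By (2), the slope $q=\nabla G(x)$ satisfies

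$$D_x(q)\,|q-\nabla F(x)|^{p-2}\le V(\gamma(x))^{2/(d-1)}\le\eta_{J(x)}.$$

Thus $|\nabla F-\nabla G|\le W_{\eta_{J(x)}}(x)$ almost everywhere, and this bound does not depend on $S'$. By (3) and Lemma A.3,

$$\mathbb E\int_XW_{\eta_{J(x)}}(x)^p\,dx\le C\sum_{j\ge1}e^{-c(j-1)}\eta_j\le CN^{-p/d}.$$

Some realization of $Z$ achieves this bound.

In every dimension $|S|\le C_0N$. For $n\ge C_0$ take $N=\lfloor n/C_0\rfloor$. For $n<C_0$, a single branch touching $f$ suffices after enlarging $C$. ∎

#### A.2.2 Proof of Theorem 4.2

*Upper bound.* If $2m\ge d$, then $(a,b)=(d,d-1)$, and Theorem 4.1 and (I) apply.

Otherwise $a=b=2m$. Write $f=\psi^Y$ with $\psi$ $L$-Lipschitz. Restricting $y$ to an $n$-point net of $Y$ changes $f$ by $O(n^{-1/m})$. Lemma A.1 gives gradient error $O(n^{-1/(2m)})$ in $L^2$, and (I) finishes the bound.

*Lower bound.* Let $1\le j\le2m$. A product of $m$ Hilbert curves, followed by a coordinate projection, gives a surjection $\pi:[0,1]^m\to[0,1]^j$ with $|\pi(y)-\pi(y')|^2\le A|y-y'|$ for some $A$. Define

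$$\varrho(u,y)=\min_{y'\in[0,1]^m}\big\{|u-\pi(y')|^2+4A|y-y'|\big\}.$$

This function is Lipschitz, and $|u|^2-\varrho(u,y)$ is convex in $u$. Also $\min_y\varrho(u,y)=0$ for $u\in[0,1]^j$.

A minimizer $y'$ satisfies $4|\pi(y)-\pi(y')|^2\le\varrho(u,y)\le|u-\pi(y)|^2$. Hence $|u-\pi(y')|\ge\frac12|u-\pi(y)|$, and

$$\varrho(u,y)\ge\tfrac14|u-\pi(y)|^2,\qquad|\nabla_u\varrho(u,y)|=2|u-\pi(y')|\ge|u-\pi(y)|\quad\text{for a.e. }u.\tag{4}$$

Let $u$ denote the first $j$ coordinates of $x$. We use two admissible kernels.

First take $j=a$, $\Phi=-\varrho$ and $f=0$. By (4), a layer $g$ with support points $y^i$ satisfies $|\nabla g|\ge\min_i|u-\pi(y^i)|$ almost everywhere. By (Q), its error is at least $cn^{-1/a}$.

Next, if $b\ge1$, take $j=b\le d-1$ and $\Phi=\max\{0,x_d-\varrho(u,y)\}$. Then $f(x)=x_d$ is a GCF. Any layer has the form

$$g=\max\Big\{-\min_it_i,\ \ x_d-\min_i\big(\varrho(u,y^i)+t_i\big)\Big\},$$

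so it is constant on $\{x_d<\min_i\varrho(u,y^i)\}$. By (4) and (Q), this set has volume at least $cn^{-2/b}$. The error is therefore at least $cn^{-2/(bp)}$.

For the given $p$, use the kernel with the smaller exponent. ∎

#### A.2.3 Proof of Proposition 4.4

For smooth kernels, let $\kappa$ bound $\|\nabla_x^2\Phi\|$ on $X\times Y$. We first show that smoothing at large $\tau$ can be removed.

**Lemma A.4.** *For a smooth kernel and a smoothed layer $g\in\mathcal S_n$ with parameter $\tau$, there is $\hat g\in\mathcal M_n$ with $\|\nabla g-\nabla\hat g\|_2^2\le C/\tau$. Moreover $\|\nabla^2g\|\le\kappa+\tau L^2$.*

*Proof.* With weights $w_i=e^{\tau(\varphi_i-g)}$,

$$\nabla^2g=\sum_iw_i\nabla^2\varphi_i+\tau\sum_iw_i(\nabla\varphi_i-\nabla g)(\nabla\varphi_i-\nabla g)^\top .$$

This gives the Hessian bound. Taking traces and using $\int_X\Delta g\le L\,\operatorname{area}(\partial X)$ gives

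$$\int_X\sum_iw_i|\nabla\varphi_i-\nabla g|^2\le C/\tau .$$

Let $\xi_i$ be independent standard Gumbel variables and put $\hat g=\max_i(\varphi_i+\xi_i/\tau)$. At each $x$, branch $i$ is the unique maximizer with probability $w_i(x)$ (McFadden, 1974). So the last integral equals $\mathbb E\|\nabla\hat g-\nabla g\|_2^2$. ∎

*Step 1: the target.* For $\theta>0$ define

$$f_0(x)=\max_{y\in Y}\Big\{\Phi(x,y)-\Phi(x_0,y)-\frac\theta2|y-y_0|^2\Big\}.\tag{5}$$

At $x_0$ the maximizer $y_0$ is unique, interior and nondegenerate. Thus $f_0$ is smooth near $x_0$. With the kernel's derivatives evaluated at $(x_0,y_0)$,

$$f_0(x_0)=0,\qquad\nabla f_0(x_0)=\nabla_x\Phi,\qquad\nabla^2f_0(x_0)=\nabla_x^2\Phi+\theta^{-1}HH^\top .$$

Take $\theta$ so small that $\nabla^2f_0(x_0)\succeq(3\kappa+4)I$ on the given $k$-dimensional subspace. Put $f_1=\Phi(\cdot,y_1)-\Phi(x_0,y_1)$ and $f=\max\{f_0,f_1\}$.

Use orthonormal coordinates $(u,w,s)\in\mathbb R^k\times\mathbb R^{d-1-k}\times\mathbb R$ centered at $x_0$, with $u$ in that subspace and $s$ along $\nu$. Near the origin, $\{f_0=f_1\}$ is a smooth graph $\Sigma=\{s=\sigma(u,w)\}$ with $\sigma(0)=0$ and $\nabla\sigma(0)=0$. We have $f=f_0$ above $\Sigma$ and $f=f_1$ below it.

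Choose $0<\eta<|\nu|/7$ with $5\eta\|\nabla^2\sigma\|\le\frac12$ near the origin. Then choose a small cube $Q=Q_u\times Q_w\times Q_s\subset\operatorname{int}X$ centered at the origin, such that:

- $\Sigma$ stays in the middle half of $Q_s$;
- on $Q$, the gradients of $f_0$, $f_1$ and all branches differ from their values at the origin by at most $\eta$.

*Step 2: upper and lower branches.* Let $g=\max_i\varphi_i\in\mathcal M_n$. Call $\varphi_i$ *upper* if $|\nabla\varphi_i(0)-\nabla f_0(0)|\le3\eta$, and *lower* if $|\nabla\varphi_i(0)-\nabla f_1(0)|\le3\eta$.

At almost every point of $Q$ where $|\nabla f-\nabla g|\le\eta$, all active branches are upper if the point is above $\Sigma$, and lower if it is below. If either class is empty, the error exceeds $\eta$ almost everywhere on one side, and (6) below is immediate. So assume that both are nonempty.

Fix $w$ and set

$$b_i(u)=(\varphi_i-f)\big(u,w,\sigma(u,w)\big)+(\kappa+1)|u|^2 .$$

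For $\chi=\varphi_i-f_0$ or $\chi=\varphi_i-f_1$, the $u$-Hessian of the restriction of $\chi$ to $\Sigma$ is

$$P^\top(\nabla^2\chi)P+(\partial_s\chi)\nabla_u^2\sigma,$$

where $P$ is the derivative of $u\mapsto(u,w,\sigma(u,w))$.

Use $f_0$ for upper branches and $f_1$ for lower ones. Then $|\partial_s\chi|\le5\eta$, so the second term has norm at most $\frac12$. After shrinking $Q$ independently of $g$, the first term is at most $(-2\kappa-\frac72)I$ for upper branches and at least $(-2\kappa-\frac12)I$ for lower ones. Consequently

$$-CI\preceq\nabla^2b_i\preceq-I\quad\text{(upper)},\qquad\qquad\nabla^2b_i\succeq0\quad\text{(lower)}.$$

Let $A$ be the maximum of the upper $b_i$, and $B$ the maximum of the lower $b_i$. Then $A$ is semiconvex and $B$ is convex and Lipschitz, with constants independent of $g$ and $w$.

*Step 3: $A$ and $B$ differ on a fixed fraction of $Q_u$.* Let $Q'$ be the cube concentric with $Q_u$ and of half its side. Put $h=c_0n^{-1/k}$, with $c_0$ small. We claim that the set $\{|A-B|>h^2\}$ has measure at least $|Q'|/(8k+4)$. Suppose not.

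The second differences $B(u+he_j)-2B(u)+B(u-he_j)$ are nonnegative, and their integrals over $Q'$ are $O(h^2)$. By Markov's inequality, all $k$ of them are at most $C_1h^2$ on three quarters of $Q'$. Hence there is $D\subset Q'$ with $|D|\ge|Q'|/2$ such that, at every $u\in D$:

- these second-difference bounds hold;
- $A$ and $B$ are differentiable;
- $|A-B|\le h^2$ at $u$ and at all the points $u\pm he_j$.

For $u\in D$ and $e=\pm e_j$,

$$\partial_eA(u)\le\frac{A(u+he)-A(u)}h+Ch\le\frac{B(u+he)-B(u)}h+Ch\le\partial_eB(u)+Ch .$$

So $|\nabla A-\nabla B|\le C_2h$ on $D$. If the same upper $b_i$ attains $A$ at two points $u,u'\in D$, then

$$0\le(\nabla B(u)-\nabla B(u'))\cdot(u-u')\le-|u-u'|^2+2C_2h|u-u'| .$$

Thus $D$ is covered by $n$ sets of diameter at most $2C_2h$, and $|D|\le(4C_2c_0)^k$. For small $c_0$ this is a contradiction.

*Step 4: hard maxima.* Suppose $A(u)-B(u)>h^2$. At the corresponding point of $\Sigma$, an upper branch exceeds every lower branch by more than $h^2$. No lower branch is then active on the vertical segment of length $h^2/(2L)$ below that point. The case $B-A>h^2$ is symmetric. Integrating in $u$ and $w$ gives

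$$\big|\{x\in Q:\ |s-\sigma|\le Cn^{-2/k},\ \ |\nabla f-\nabla g|>\eta\}\big|\ge cn^{-2/k}\qquad(g\in\mathcal M_n).\tag{6}$$

*Step 5: smoothed layers.* Let $g$ have parameter $\tau$, and let $M$ be a large constant.

If $\tau\ge Mn^{2/k}$, take $\hat g$ from Lemma A.4. The set $\{|\nabla g-\nabla\hat g|>\eta/2\}$ has measure at most $CM^{-1}n^{-2/k}$. So (6) for $\hat g$ shows that the error of $g$ exceeds $\eta/2$ on a subset of $Q$ of measure at least $cn^{-2/k}$.

If $\tau<Mn^{2/k}$, then $\nabla g$ is $Cn^{2/k}$-Lipschitz. At every point of $\Sigma\cap Q$ we have $|\nabla f_0-\nabla f_1|>5\eta$, so $\nabla g$ differs from one of these two vectors by more than $2\eta$. The error therefore exceeds $\eta/2$ along a vertical segment of length $cn^{-2/k}$.

This proves the proposition with $\eta/2$ in place of $\eta$. ∎

#### A.2.4 Proof of Theorem 4.5

**Upper bound for non-index kernels.** This follows from the next lemma, Lemma A.1 and (I).

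**Lemma A.5.** *If $\Phi$ is smooth of constant rank $r\ge1$, every GCF is within $Cn^{-2/r}$ of $\mathcal M_n$ in the uniform norm.*

*Proof.* Write $f=\psi^Y$ with $\psi$ continuous, and let $\mathcal G=\{(x,y):f(x)+\psi(y)=\Phi(x,y)\}$. For $P=(x,y)$ and $P'=(x',y')$ put

$$\Delta(P,P')=\Phi(x,y)+\Phi(x',y')-\Phi(x,y')-\Phi(x',y).$$

For $P,P'\in\mathcal G$ we have

$$0\le f(x)-\big(\Phi(x,y')-\psi(y')\big)\le\Delta(P,P').$$

It therefore suffices to split $\mathcal G$ into $O(\delta^{-r})$ classes on which $\Delta\le C\delta^2$, and to keep one branch from each class. By compactness of $X\times Y$, we may work near one point $P_*$.

Choose affine coordinates $x=(u,\bar u)$ and $y=(v,\bar v)$ centered at $P_*$, with $u,v\in\mathbb R^r$ and $H(P_*)=\operatorname{diag}(I_r,0)$. The two-form $\sum H_{ij}\,dx_i\wedge dy_j$ is closed and has constant rank. Hence its kernel, $\ker H^\top\times\ker H$, is an integrable distribution.

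Frobenius' theorem gives local coordinates $(\xi,\bar u,\bar v)$ on a box. Here $\xi=(\xi_1,\xi_2)\in\mathbb R^{2r}$ is constant on leaves and equals $(u,v)$ when $\bar u=\bar v=0$. Each leaf is a graph over $(\bar u,\bar v)$. Since its tangent spaces are products, $u$ does not depend on $\bar v$ along it, and $v$ does not depend on $\bar u$.

So each leaf is a product of a set of $x$'s and a set of $y$'s. On a leaf, $\nabla_x\Phi$ is independent of $y$ and $\nabla_y\Phi$ is independent of $x$. It follows that $\nabla_{P'}\Delta=0$ whenever $\xi=\xi'$. Integrating along the leaf from $P'=P$ shows that $\Delta=0$ there too.

Expand $\Delta$ to second order in $\xi'$ around $\xi$. Comparing with the Hessian at $(P_*,P_*)$ gives, on a small enough chart,

$$\big|\Delta-(\xi_1-\xi_1')\cdot(\xi_2-\xi_2')\big|\le\tfrac14|\xi-\xi'|^2 .$$

Since $\Delta\ge0$ on $\mathcal G$, we obtain there

$$|(\xi_1+\xi_2)-(\xi_1'+\xi_2')|^2\ge\tfrac12|\xi-\xi'|^2 .$$

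Sorting $\xi_1+\xi_2\in\mathbb R^r$ into cubes of side $\delta$ gives the required classes. ∎

**Upper bound for index kernels.** Extend $f=\psi^Y$ to a neighborhood of $X$ by the same formula.

**Lemma A.6.** *Let $\Phi$ be smooth. Suppose that $\Gamma(x)$ has affine dimension at most $r$ near $x_*\in X$, and exactly $r\ge1$ at $x_*$. Then $x_*$ has a neighborhood $W$ with the following property. For every continuous $\psi$ and every $n$, there is $S$ with $|S|\le n$ such that*

$$\|\nabla\psi^Y-\nabla\psi^{S'}\|_{L^{p_r}(W)}\le Cn^{-1/r}$$

*for all finite $S'$ with $S\subseteq S'\subseteq Y$.*

*Proof.* Choose $y_0,\dots,y_r$ whose slopes at $x_*$ are affinely independent. The map $I=(\Phi(\cdot,y_j)-\Phi(\cdot,y_0))_{j=1}^r$ is a submersion near $x_*$. Complete it to a chart onto a product of cubes.

For every $y\in Y$, the gradient of $\Phi(\cdot,y)-\Phi(\cdot,y_0)$ lies in the span of the $\nabla I_j$. Hence, on the chart,

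$$\Phi(x,y)=\Phi(x,y_0)+\Psi(I(x),y).$$

The kernel $\Psi$ is admissible on the product of a smaller closed $r$-cube with $Y$. Apply Theorem 4.1 to $\Psi$ and $\psi$, and change variables. ∎

For an index kernel the lemma applies at every point of $X$. Cover $X$ by finitely many such neighborhoods and take the union of the sets $S$. This gives error $O(n^{-1/r})$ in $L^{p_r}(X)$, and (I) gives the upper bound.

**The lower bound $n^{-2/(kp)}$, for $k\ge1$.** We check the hypothesis of Proposition 4.4.

For an index kernel, take interior points $x_0,y_0$ and any $y_1$ with $\nu\ne0$. The restriction of $H^\top$ to the hyperplane $\nu^\perp$ has rank at least $r-1$.

For a non-index kernel, the affine dimension of $\Gamma(x_0)$ exceeds $r$ at some interior $x_0$, because this condition is open. Fix an interior $y_0$ and choose $y_1$ with $\nu\notin\operatorname{range}H(x_0,y_0)$. Then $\nu^\perp+\ker H^\top=\mathbb R^d$, so $H^\top$ has rank $r$ on $\nu^\perp$.

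In both cases Proposition 4.4 gives $\widetilde E_p(n)\ge cn^{-2/(kp)}$.

**The lower bound $n^{-1/r}$.** It suffices to treat $p=1$. We build a target with a smooth region that defeats large $\tau$ and a finely creased region that defeats small $\tau$. Fix interior points $x_0,y_0,y_1$ with $\nu\neq0$.

*The smooth region.* Take $f_0$ from (5), with $\theta$ so small that $\nabla^2f_0\succeq(\kappa+1)I$ on $V=\operatorname{range}H(x_0,y_0)$ near $x_0$. Let $Q_0$ be any small cube in this neighborhood with $r$ edge directions spanning $V$.

On each slice of $Q_0$ parallel to $V$, the function $f_0-\varphi$ is $1$-strongly convex for every branch $\varphi$. The norm of its gradient is therefore at least the distance to its minimizer on the slice. By (Q) and Fubini's theorem,

$$\int_{Q_0}|\nabla f_0-\nabla g|\ge cn^{-1/r}\qquad(g\in\mathcal M_n).\tag{7}$$

*The creased region.* Choose unit vectors $e,e'$ with $e\cdot H(x_0,y_1)e'>0$, and put

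$$\zeta(x,t)=\Phi(x,y_1+te')-\Phi(x_0,y_1+te')-t^2/2,\qquad|t|\le t_0 .$$

For small $t_0$ and $x$ near $x_0$, we have $\partial_t^2\zeta\le-\frac12$ and $c\le\partial_e\partial_t\zeta\le C$. The maximizer $t(x)$ lies in $(-t_0/2,t_0/2)$ and satisfies $\partial_et\ge c$.

For small $\delta>0$ define

$$\chi_j=\zeta(\cdot,j\delta),\qquad f_\delta=\max_{|j\delta|\le t_0}\chi_j,\qquad f=\max\{f_0,f_\delta\}.$$

Uniformly in $\delta$, we have $f_0-f_\delta=\nu\cdot(x-x_0)+O(|x-x_0|^2)$. So there are cubes $Q_0$ and $Q_1$, independent of $\delta$, with $f=f_0$ on $Q_0$ and $f=f_\delta$ on $Q_1$. Choose $Q_0$ as above, and $Q_1$ with an edge parallel to $e$.

Along each chord of $Q_1$ parallel to $e$, the function $t(x)$ increases by a fixed amount. The chord thus contains at least $c/\delta$ points at which $\chi_j=\chi_{j+1}$ for some $j$.

The second differences of $j\mapsto\chi_j$ are at most $-\delta^2/2$, and consecutive branches have $e$-slopes differing by $O(\delta)$. Hence $f=\max\{\chi_j,\chi_{j+1}\}$ within distance $c_1\delta$ of such a tie, and the ties are $c_1\delta$-separated. In the coordinate $s$ centered at a tie,

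$$\big|f(s)-\ell(s)-\lambda|s|\big|\le\kappa s^2/2\qquad(|s|\le c_1\delta),$$

where $\ell$ is affine and $c\delta\le\lambda\le C\delta$.

Let $g$ be a smoothed layer with $\tau\le\delta^{-2}$. Put $h=\varepsilon\delta$, where $\varepsilon<c_1/4$ is a small constant. We claim that

$$\int_{-2h}^{2h}|f'-g'|\,ds>h^2.\tag{8}$$

Suppose not. Replace each branch of $g$ by its tangent line at $s=0$. This changes $g$ by at most $\kappa s^2/2$. After subtracting an affine function we obtain $\tilde g$ such that $e^{\tau\tilde g}$ is a positive combination of exponentials $e^{as}$, and

$$\big|\tilde g(s)-\lambda|s|\big|\le(4\kappa+1)h^2\qquad(|s|\le2h).$$

Since $|\tilde g|\le C\delta h$ and $\tau\delta^2\le1$, it follows that $e^{\tau\tilde g(s)}=1+\tau\lambda|s|+O(\tau h^2)$ on this interval.

Take the central fourth difference at $0$ with step $h$. For $e^{as}$ it equals $(e^{ah/2}-e^{-ah/2})^4\ge0$, and for $|s|$ it equals $-4h$. Hence

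$$0\le-4\tau\lambda h+C\tau h^2 .$$

This is false for small $\varepsilon$, because $\lambda\ge c\delta$ and $h=\varepsilon\delta$. So (8) holds. Summing over the disjoint windows inside each chord, and then integrating over chords, gives $\int_{Q_1}|\nabla f-\nabla g|\ge c\delta$.

*Conclusion.* Take $\delta=c_2n^{-1/r}$ with $c_2$ small. Smoothed layers with $\tau\le\delta^{-2}$ have error at least $c\delta$ on $Q_1$. Hard maxima satisfy (7). For $\tau>\delta^{-2}$, (7) and Lemma A.4 give error at least $cn^{-1/r}-C\delta\ge\frac c2n^{-1/r}$ on $Q_0$. Therefore $\widetilde E_1(n)\ge cn^{-1/r}$. ∎

#### A.2.5 Proof of Theorem 4.6

Suppose that statement 2 fails. Then $\Gamma(x_0)$ is not collinear for some interior $x_0$. Since $Y$ is a convex body, $H(x_0,y_0)\ne0$ for some interior $y_0$. Choose $v\ne0$ in the range of this matrix, and choose $y_1$ with $\nu\notin\mathbb Rv$.

There is $\xi\perp\nu$ with $\xi\cdot v\ne0$, and hence with $H^\top\xi\ne0$. Proposition 4.4 with $k=1$ shows that statement 1 fails.

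Conversely, assume statement 2. Fix $f=\psi^Y$, a compact $X'\subset\operatorname{int}X$ and $\varepsilon>0$, and let $x_*\in X'$.

If $\Gamma(x_*)$ is a single point, then $\operatorname{diam}\Gamma(x)<\varepsilon$ near $x_*$. The gradient of any GCF belongs to $\Gamma(x)$ almost everywhere, so every layer has error below $\varepsilon$ there.

Otherwise, Lemma A.6 with $r=1$ gives a neighborhood of $x_*$ and a finite $S$ such that every finite superset of $S$ has $L^\infty$ error below $\varepsilon$ on that neighborhood.

Take a finite subcover of $X'$ and the union of the corresponding sets $S$, adding an arbitrary point of $Y$ if the union is empty. ∎

#### A.2.6 Proof of Corollary 5.1

By injectivity, invertibility of $H$ and compactness, the maps $\nabla_x\Phi(x,\cdot)$ are uniformly bi-Lipschitz on $Y$. So $|T_f-T_g|$ is comparable to $|\nabla f-\nabla g|$. Since $2/p_d+1/d=1$, the upper bound follows from Theorem 4.1 and Hölder's inequality.

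For the lower bound, take $f$, $Q$ and $\sigma$ from Appendix A.2.3, with $k=d-1$. Choose $\lambda$ with $1/d<\lambda<1/q$, and let $\rho$ be proportional to $|s-\sigma|^{-\lambda}\mathbf 1_Q$. Then $\rho\in L^q$. By (6), every $g\in\mathcal M_n$ satisfies

$$\|T_f-T_g\|_{L^2(\mu)}^2\ge c\,n^{-2(1-\lambda)/(d-1)} .$$

The claim holds with $\beta=(1-\lambda)/(d-1)<1/d$. ∎
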